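\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vA}{{\mathbf A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of the RIP of subsampled circulant matrices]{A short proof of the RIP of\\ subsampled circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Pang and Xu showed that $m\gtrsim s\log^2(s)\log(n)$ random rows of an $n\times n$ circulant matrix with a bounded random generator have the restricted isometry property of order $s$. They deduced this from a theorem of Haviv and Regev and a theorem of Krahmer, Mendelson and Rauhut. We replace both by one elementary estimate, obtained by soft thresholding Maurey's random approximations. The proof quotes nothing deeper than Hoeffding's inequality, and it needs slightly weaker hypotheses on both $m$ and $s$.
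\end{abstract}
\maketitle

\section{Introduction}

\subsection{Compressed sensing}
A vector $\vx\in\C^n$ is $s$-sparse if it has at most $s$ nonzero entries. Compressed sensing asks how few linear measurements allow one to compute such a vector efficiently. The usual criterion is the restricted isometry property (RIP). A matrix $\Phi\in\C^{m\times n}$ has the RIP of order $s$ with constant $\delta$ if
\[
 \bigl|\,\|\Phi\vx\|_2^2-\|\vx\|_2^2\,\bigr|\le\delta\|\vx\|_2^2
 \qquad\text{for every $s$-sparse }\vx\in\C^n .
\]
When this holds with order $2s$ and a small constant, $\ell_1$-minimization finds every $s$-sparse $\vx$ from $\Phi\vx$; see \cite{FR}. Matrices with independent Gaussian entries need only about $s\log(en/s)$ rows, but they are slow to apply. A subsampled convolution can be applied with the fast Fourier transform. Its RIP is harder to prove, since all of its rows are built from the same random variables.

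\subsection{Related work}
We index coordinates by $\Z_n=\Z/n\Z$. For a vector $\xi\in\C^n$ and a list $\Omega=(\omega_1,\dots,\omega_m)$ in $\Z_n$, put
\[
 \vA_\xi=(\xi_{p-q})_{p,q\in\Z_n},\qquad
 \Phi_\xi=\frac1{\sqrt m}P_\Omega\vA_\xi\in\C^{m\times n},
\]
where $P_\Omega$ extracts the coordinates $\omega_1,\dots,\omega_m$, with repetitions.

For a fixed set of rows and a Rademacher generator $\xi$, Rauhut, Romberg and Tropp \cite{RRT} obtained the RIP with $m$ of order $s^{3/2}$, up to logarithms. Krahmer, Mendelson and Rauhut \cite{KMR} reached $m\gtrsim s\log^2s\log^2n$ for subgaussian generators. Their proof uses decoupling, generic chaining for chaos processes, and an entropy integral. For random rows and a bounded generator, Huang, Pang and Xu \cite{HPX} removed a factor $\log n$. They apply \cite{KMR} to the full matrix $\vA_\xi$, and then pass to a sample of its rows by a theorem of Haviv and Regev \cite[Theorem 4.1]{HR}. The difficulty of their result lies in these two inputs.

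The theorem of Haviv and Regev builds on work of Rudelson and Vershynin \cite{RV} and Bourgain \cite{Bou}, and its proof is the closest to ours. It approximates the image of a vector at many scales by Maurey's empirical method \cite{Pis}. It then sorts the coordinates into level sets, discards exceptional coordinates, and controls a doubly indexed family of truncated increments. Brugiapaglia, Dirksen, Jung and Rauhut \cite{BDJR} recast the argument in terms of generic chaining and removed a factor $\log^2(1/\delta)$. Recently Burstein, Iosevich and Krause \cite{BIK} used entropic descent to save a logarithm in the sampling bound for bounded orthonormal systems at fixed $\delta$; their explicit estimate carries a factor $\delta^{-5}$. We do not pursue that saving here.

\subsection{Main results}
We give a self-contained proof of the following form of \cite[Theorem 1.1]{HPX}.

\begin{theorem}\label{thm:main}
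There is an absolute constant $C$ with the following property. Let $n\ge2$, $1\le s\le n$, $0<\delta\le1/2$ and $c\ge1$. Let $\xi\in\C^n$ have independent entries with $\E\xi_p=0$, $\E|\xi_p|^2=1$ and $|\xi_p|\le c$. Let $\omega_1,\dots,\omega_m$ be uniform on $\Z_n$, independent of each other and of $\xi$. If
\begin{equation}\label{eq:hyp}
 \min\{m,n\}\ \ge\ C\,c^2\delta^{-2}\,s\,\log^2(cs/\delta)\,\log n,
\end{equation}
then, with probability at least $1-n^{-\log(cs/\delta)}$, the matrix $\Phi_\xi$ has the RIP of order $s$ with constant $\delta$.
\end{theorem}

The proof rests on two observations. The first is that the two approximations
\[
 \|\Phi_\xi\vx\|_2^2\ \approx\ \tfrac1n\|\vA_\xi\vx\|_2^2\ \approx\ \|\vx\|_2^2
\]
are instances of one statement. Each compares a random measure with its mean on the functions $|M\vx|^2$, where $M$ has bounded entries. On the left the measure is the empirical measure of $\Omega$. On the right it is the power spectrum of $\xi$. Both measures satisfy the same exponential inequality (Lemma \ref{lem:regular}), so no theory of chaos processes is needed.

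The second observation is that the squared Maurey approximation at scale $j$ should be soft thresholded at height $2^{-j}$. The errors at all scales together then obey a single scalar inequality (Lemma \ref{lem:threshold}). This inequality replaces the level sets, exceptional coordinates and truncated increments of \cite{HR}. What remains is one union bound and one telescoping sum (Proposition \ref{prop:uniform}).

\begin{remark}
Theorem \ref{thm:main} contains the theorem of \cite{HPX}. There $c$ is fixed, $\delta$ is a small constant, and the hypotheses are
\[
 m\gtrsim\log^2(1/\delta)\,\delta^{-2}s\log^2(s/\delta)\log n,
 \qquad s\lesssim n/\log^4n .
\]
The last implied constant includes a factor $\delta^2$, which is displayed in the proof in \cite{HPX}. The first hypothesis gives \eqref{eq:hyp} for $m$, with the factor $\log^2(1/\delta)$ to spare. For $n$, it is enough that $s\le\kappa\delta^2n/\log^3n$ with $\kappa=\kappa(c)$ small. Indeed, then $cs/\delta\le n$, and the right side of \eqref{eq:hyp} is at most $Cc^2\kappa n\le n$.

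The failure probability in \cite{HPX} is $2^{-C'\log n\log(s/\delta)}+n^{-\log n\log^2s}$ for a constant $C'>0$. Ours is at most the first term with $C'=1$. Any other $C'$ is obtained by multiplying the integer $J$ in the proof by a constant.
\end{remark}

\begin{remark}
The individual tools are not new. The use of Maurey averages with about $2^j\log(s/\delta)$ terms, together with a union bound over their increments, is taken from \cite{HR}. For the empirical measure, Lemma \ref{lem:regular} is a standard self-normalized inequality \cite{dlP,BT}. For the power spectrum it is a self-normalized relative of the Hanson--Wright inequality \cite{RVHW}, proved with the polarization identity familiar from Gaussian decoupling. Lemma \ref{lem:threshold} is in the spirit of the risk bounds for soft thresholding of Donoho and Johnstone \cite{DJ}. Averaging a uniform estimate over Maurey's sample, instead of selecting one good sample, appears in \cite{SFBL}.
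\end{remark}

\section{Preliminaries}

We identify vectors with functions on $\Z_n$, and take products, moduli and positive parts coordinatewise. For a measure $\mu$ on $\Z_n$ we write $\mu(f)=\sum_p\mu(\{p\})f(p)$.

\begin{definition}
Let $\mu$ be a random nonnegative measure on $\Z_n$ of total mass at most $1$, and let $\nu=\E\mu$. For $N>0$, we call $\mu$ \emph{$N$-regular} if
\begin{equation}\label{eq:regular}
 \E\exp\Bigl(N\bigl[(\mu-\nu)(f)-(\mu+\nu)(f^2)\bigr]\Bigr)\le1
 \qquad\text{for every } f:\Z_n\to\R .
\end{equation}
\end{definition}

No bound on $f$ is assumed in \eqref{eq:regular}, which is why we will not need to truncate increments. Let $F=(e^{-2\pi ipq/n})_{p,q\in\Z_n}$ be the Fourier matrix, so that $U=F/\sqrt n$ is unitary.

\begin{lemma}\label{lem:regular}
For $\Omega$ and $\xi$ as in Theorem \ref{thm:main}, define
\[
 \mu_\Omega(f)=\frac1m\sum_{t=1}^mf(\omega_t),\qquad
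 \mu_\xi(f)=\frac1{c^2n}\sum_{p\in\Z_n}|(U\xi)_p|^2f(p).
\]
Then $\mu_\Omega$ is $m$-regular and $\mu_\xi$ is $(n/4)$-regular.
\end{lemma}

\begin{proof}
The total masses are $1$ and $\|\xi\|_2^2/(c^2n)\le1$. Let primes denote independent copies. In each case we find a real random vector $(a_t)$, whose law is unchanged when any one coordinate changes sign, such that
\begin{equation}\label{eq:swap}
 \sum_ta_t=(\mu-\mu')(f),\qquad \sum_ta_t^2\le\frac2N(\mu+\mu')(f^2).
\end{equation}
This suffices. Indeed, averaging over the signs and using $\cosh u\le e^{u^2/2}$ gives
\[
 \E\, e^{N[(\mu-\mu')(f)-(\mu+\mu')(f^2)]}
 \le\E\prod_te^{Na_t-N^2a_t^2/2}
 =\E\prod_t\cosh(Na_t)\,e^{-N^2a_t^2/2}\le1,
\]
and Jensen's inequality in $\mu'$ yields \eqref{eq:regular}.

For $\mu_\Omega$, take $a_t=(f(\omega_t)-f(\omega_t'))/m$. These variables are independent and symmetric, and they satisfy \eqref{eq:swap} with $N=m$.

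For $\mu_\xi$, consider the Hermitian matrix $B=U^*\operatorname{diag}(f)U$. We have $\xi^*B\xi=c^2n\,\mu_\xi(f)$ and $\|B\xi\|_2^2=c^2n\,\mu_\xi(f^2)$. Take
\[
 a_t=\frac1{c^2n}\operatorname{Re}\Bigl[\,\overline{(\xi_t-\xi_t')}\,\bigl(B(\xi+\xi')\bigr)_t\Bigr],
 \qquad t\in\Z_n .
\]
Exchanging $\xi_t$ with $\xi'_t$ preserves the law of $(\xi,\xi')$ and fixes $\xi+\xi'$. It therefore changes the sign of $a_t$ and of no other coordinate. The first part of \eqref{eq:swap} is the identity $\operatorname{Re}\,(\xi-\xi')^*B(\xi+\xi')=\xi^*B\xi-(\xi')^*B\xi'$. For the second part, $|\xi_t-\xi'_t|\le2c$ gives
\[
 \sum_ta_t^2\le\frac{4}{c^2n^2}\|B\xi+B\xi'\|_2^2\le\frac8n(\mu_\xi+\mu_{\xi'})(f^2).\qedhere
\]
\end{proof}

The next lemma concerns scalars only. Let $Y$ be the average of $k$ i.i.d.\ complex random variables of modulus at most $1$ and mean $y$. Then
\begin{equation}\label{eq:hoeffding}
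 \E|Y-y|^2\le1/k,\qquad \PP(|Y-y|>u)\le4e^{-ku^2/4}\quad(u>0).
\end{equation}
The second bound is Hoeffding's inequality \cite{Hoe}, applied to the real and imaginary parts.

\begin{lemma}\label{lem:threshold}
Let $J\ge1$ be an integer and put $k_j=32J\,2^j$. Let $W_1,W_2,\dots$ be i.i.d.\ complex random variables with $|W_t|\le1$ and mean $y$. Let $Y_j$ be the average of the first $k_j$ of them, and put $h_j=(|Y_j|^2-2^{-j})_+$ and $g=|y|^2$. Then
\[
 \sum_{j=0}^J2^j\,\E(h_j-g)^2\le10\,(g+2^{-J}).
\]
\end{lemma}

\begin{proof}
Fix $j$ and let $D=|Y_j-y|$. We claim that on the event $4D^2\le2^{-j}$,
\begin{equation}\label{eq:claim}
 \bigl|h_j-(g-2^{-j})_+\bigr|\le3|y|D .
\end{equation}
If $D\le|y|$, the left side is at most $\bigl||Y_j|^2-|y|^2\bigr|\le D(2|y|+D)\le3|y|D$. If $D>|y|$, then $|Y_j|^2$ and $g$ are both at most $4D^2\le2^{-j}$, so the left side is $0$. This proves \eqref{eq:claim}. Hence, on the same event,
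\[
 |h_j-g|\le\min\{g,2^{-j}\}+3|y|D .
\]
By \eqref{eq:hoeffding}, the event fails with probability at most $4e^{-2J}\le4^{1-J}$, and $\E D^2\le1/k_j$. Since $|h_j-g|\le1$ always, we obtain
\[
 2^j\,\E(h_j-g)^2\le2\min\{2^jg^2,\,2^{-j}\}+\frac{18g}{32J}+2^j4^{1-J}.
\]
Now sum over $0\le j\le J$. According to whether $2^jg\le1$ or not, the minima form two geometric progressions with terms at most $g$, and each has sum at most $2g$. The three terms thus contribute at most $8g$, $2g$ and $8\cdot2^{-J}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We first show that a regular measure is close to its mean on all the functions $|M\vx|^2$ at once. The theorem follows by using this twice.

\begin{prop}\label{prop:uniform}
Let $\mu$ be $N$-regular with mean $\nu$, and let $M\in\C^{n\times n}$ be a fixed matrix with entries of modulus at most $c$. Let $J\ge1$ be an integer and $0<\theta\le1$. With probability at least $1-(4n)^{-J}$, every $\vx\in\C^n$ satisfies
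\begin{equation}\label{eq:uniform}
 \bigl|(\mu-\nu)(|M\vx|^2)\bigr|\le\theta\,(\mu+\nu)(|M\vx|^2)+\eta\,\|\vx\|_1^2,
\end{equation}
where
\[
 \eta=\frac{120c^2}{\theta}\Bigl(2^{-J}+\frac{64J^2\log(4n)}N\Bigr).
\]
\end{prop}

\begin{proof}
By homogeneity we may take $c=1$ and $\|\vx\|_1^2=1/2$. Then $\|\operatorname{Re}\vx\|_1+\|\operatorname{Im}\vx\|_1\le1$, so $\vx$ lies in the convex hull of the $4n$ vectors
\[
 V=\{\pm\ve_q,\ \pm i\ve_q: q\in\Z_n\},
\]
where $(\ve_q)$ is the standard basis. Put $\varepsilon=\theta/60$ and $k_j=32J\,2^j$. To each sequence $\vv_1,\dots,\vv_{k_J}$ in $V$ we attach the functions
\[
 h_j=\Bigl(\Bigl|\frac1{k_j}\sum_{t=1}^{k_j}M\vv_t\Bigr|^2-2^{-j}\Bigr)_+\quad(0\le j\le J),
 \qquad \Delta_j=h_j-h_{j-1}\quad(1\le j\le J).
\]
Note that $h_0=0$, because $|M\vv_t|\le1$.

\emph{The union bound.} The function $\Delta_j$ depends only on the first $k_j$ terms of the sequence, so there are at most $(4n)^{k_j}$ possibilities for it. For $f=\pm\varepsilon2^j\Delta_j$, Markov's inequality shows that the exponent in \eqref{eq:regular} exceeds $2k_j\log(4n)$ with probability at most $(4n)^{-2k_j}$. Hence, outside an event of probability at most $\sum_{j=1}^J2(4n)^{-k_j}\le(4n)^{-J}$, we have
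\begin{equation}\label{eq:increment}
 |(\mu-\nu)(\Delta_j)|\le\varepsilon\,2^j(\mu+\nu)(\Delta_j^2)+\frac{64J\log(4n)}{\varepsilon N}
\end{equation}
for all sequences and all $1\le j\le J$. From now on, fix a realization of $\mu$ with this property.

\emph{The telescoping sum.} Let $g=|M\vx|^2$. For any sequence put $r_j=g-h_j$, so that $g=\Delta_1+\dots+\Delta_J+r_J$. Since $|r_J|\le\varepsilon2^Jr_J^2+2^{-J}/(4\varepsilon)$ and $\mu+\nu$ has mass at most $2$,
\[
 |(\mu-\nu)(r_J)|\le\varepsilon\,2^J(\mu+\nu)(r_J^2)+\frac{2^{-J}}{2\varepsilon}.
\]
Add to this the $J$ inequalities \eqref{eq:increment}, and use $\Delta_j^2\le2r_j^2+2r_{j-1}^2$. The result is
\begin{equation}\label{eq:telescope}
 |(\mu-\nu)(g)|\le6\varepsilon\,(\mu+\nu)\Bigl(\sum_{j=0}^J2^jr_j^2\Bigr)
 +\frac{2^{-J}}{2\varepsilon}+\frac{64J^2\log(4n)}{\varepsilon N}.
\end{equation}

\emph{Averaging.} Inequality \eqref{eq:telescope} holds for every sequence, so we may average it over i.i.d.\ vectors $\vv_t\in V$ with mean $\vx$. At each $p\in\Z_n$, Lemma \ref{lem:threshold} with $W_t=(M\vv_t)_p$ bounds the average of $\sum_j2^jr_j(p)^2$ by $10(g(p)+2^{-J})$. The first term on the right of \eqref{eq:telescope} therefore has average at most
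\[
 60\varepsilon\,(\mu+\nu)(g)+120\varepsilon\,2^{-J}\le\theta\,(\mu+\nu)(g)+\frac{2^{-J}}{2\varepsilon},
\]
where we used $\varepsilon\le1/60$. Thus $|(\mu-\nu)(g)|\le\theta(\mu+\nu)(g)+\eta/2$, which is \eqref{eq:uniform}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\nu_\xi$ and $\nu_\Omega$ be the means of the two measures in Lemma \ref{lem:regular}. We have $\E|(U\xi)_p|^2=1$ and $F\vA_\xi\vx=(F\xi)(F\vx)$. By Parseval's identity,
\[
 \nu_\xi(|cF\vx|^2)=\|\vx\|_2^2,\qquad \mu_\xi(|cF\vx|^2)=\tfrac1n\|\vA_\xi\vx\|_2^2 .
\]
Directly from the definitions,
\[
 \nu_\Omega(|\vA_\xi\vx|^2)=\tfrac1n\|\vA_\xi\vx\|_2^2,\qquad
 \mu_\Omega(|\vA_\xi\vx|^2)=\|\Phi_\xi\vx\|_2^2 .
\]

Take $\theta=\delta/10$ and $J=\lceil\log_2(240c^2s/\theta^2)\rceil$. Since $cs/\delta\ge2$, the integer $J$ lies between $\log(cs/\delta)$ and an absolute multiple of it. The first term of $\eta$ is at most $\theta/(2s)$ by the choice of $J$. For $N\in\{n/4,m\}$, so is the second, provided the constant $C$ in \eqref{eq:hyp} is large enough. Hence $\eta\le\theta/s$ in both cases.

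Apply Proposition \ref{prop:uniform} to $\mu_\xi$ with $M=cF$. Apply it again, conditionally on $\xi$, to $\mu_\Omega$ with $M=\vA_\xi$. Both conclusions hold with probability at least $1-2(4n)^{-J}\ge1-n^{-\log(cs/\delta)}$. On this event, let $\vx$ be any $s$-sparse unit vector, so that $\|\vx\|_1^2\le s$. With $a=\frac1n\|\vA_\xi\vx\|_2^2$ and $b=\|\Phi_\xi\vx\|_2^2$, the two conclusions give
\[
 |a-1|\le\theta(a+1)+\theta,\qquad |b-a|\le\theta(a+b)+\theta .
\]
As $\theta\le1/20$, the first inequality forces $a\le3/2$, and the second then forces $b\le2$. Adding them yields $|b-1|\le8\theta\le\delta$.
\end{proof}

\end{document}
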